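# Exact Finite Sample Rates of Gradient Descent-Ascent in the Markov Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient temporal difference (GTD) algorithms are instances of projected stochastic gradient descent-ascent on a convex-concave saddle point problem. With i.i.d. data, this method needs only bounded gradients. For Markov data, Wang, Chen, Liu, Ma and Liu proved a bound that also involves the smoothness constant $L_2$ of the sample functions. We determine when this cost is unavoidable. Up to universal constants, we find the worst-case primal-dual gap under the best non-increasing step sizes, as a joint function of the horizon $T$, the mixing time $\tau$, the smoothness, and the weak convexity of the samples. Four conclusions follow. (1) The bound of Wang et al., including its $L_2$ term, is tight up to logarithms. (2) If each sample is convex-concave, the rate is $\sqrt{\tau/T}$, without smoothness and without logarithms. (3) If the samples are weakly convex-concave, the rate is $(\tau/T)^{1/3}$. (4) If they are only Lipschitz, the worst-case gap does not decrease with $T$. In the hard examples, a single problem defeats every non-increasing schedule and every averaging rule, even ones chosen after seeing the data.

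## 1 Introduction

Policy evaluation in reinforcement learning uses samples collected along a trajectory. Liu et al. [2] wrote the GTD algorithms for this task as stochastic gradient methods for a saddle point problem, and analyzed them with independent samples. Wang et al. [1] extended the analysis to Markov samples. Their main theorem covers every problem whose *expected* objective is convex-concave, provided that the sample functions are Lipschitz and smooth.

Suppose that the domain has diameter $D$, and that the sample gradients are bounded by $L_1$ and are $L_2$-Lipschitz. With a tuned step size, Theorem 1 of [1] bounds the primal-dual gap by

$$
\widetilde{\mathcal O}\left(L_1D\sqrt{\Big(1+\frac{L_2D}{L_1}\Big)\frac{\tau}{T}}\right).\tag{1}
$$

The constant $L_2$ is absent from both results on which [1] builds: the i.i.d. saddle point bound [3] and the bound for minimizing convex samples with dependent data [4]. It is also absent from the known lower bound $L_1D\sqrt{\tau/T}$ [4]. Is it an artifact of the proof? If not, what property of the samples does the algorithm need?

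We answer these questions with matching upper and lower bounds. The table shows four cases, with $L_1=D=1$, $\tau\ge2$ and $n=T/\tau$. The expected objective is always convex-concave, and with i.i.d. data the rate would be $T^{-1/2}$ in every row.

| Sample functions | Worst-case gap, best non-increasing step sizes |
|---|---|
| convex-concave, no smoothness bound | $\Theta(n^{-1/2})$ |
| $L_2$-smooth, $1\le L_2\le n$ | $\Theta(\sqrt{L_2/n})$ |
| $1$-weakly convex-concave, no smoothness bound | $\Theta(n^{-1/3})$ |
| only Lipschitz | $\Theta(1)$ |

The proofs have three ingredients. (1) For the lower bounds, one part of the iterate records the recent noise. The next sample reads this record and uses it to cancel the useful part of the gradient. (2) For the upper bound, we replace a directional derivative by a finite difference, which is stable under small movements of the iterate. (3) To handle the maximum in the primal-dual gap, we compare two independent continuations of the algorithm. This replaces the step of [1] that requires smoothness.

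We also examine the assumption that the step sizes do not increase. Without it, the last row becomes $\Theta(\sqrt{\log(2n)/n})$, and this rate is attained by discarding most of the data.

## 2 Preliminaries

This section describes the algorithm and the closest earlier results.

### 2.1 The gradient algorithm

Let $\mathcal X=\mathcal X_x\times\mathcal X_y$ be a compact convex subset of a Euclidean space. We consider

$$
\min_{x\in\mathcal X_x}\max_{y\in\mathcal X_y}\ \phi(x,y),\qquad \phi(x,y)=\mathbb E_{\xi\sim\Pi}\,\Phi(x,y,\xi),
$$

where $\phi$ is convex in $x$ and concave in $y$. Write $z=(x,y)$ and $G=(\nabla_x\Phi,-\nabla_y\Phi)$. From a given point $z_1$, the algorithm computes

$$
z_{t+1}=\mathcal P_{\mathcal X}\big(z_t-\alpha_tG(z_t,\xi_t)\big),\qquad \tilde z=\frac1S\sum_{t=1}^T\alpha_tz_t.\tag{2}
$$

Here $\mathcal P_{\mathcal X}$ is the Euclidean projection and $S=\sum_{t\le T}\alpha_t$. We also put $Q=\sum_{t\le T}\alpha_t^2$. The primal-dual gap is

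$$
\mathrm{Err}(x,y)=\max_{y'}\phi(x,y')-\min_{x'}\phi(x',y).
$$

A *minimization problem* has no variable $y$. Then (2) is projected SGD and $\mathrm{Err}$ is the excess objective value. The GTD algorithms correspond to $\Phi=\langle\hat b-\hat Ax,y\rangle-\frac12y^\top\hat My$ with $\hat M\succeq0$.

### 2.2 Related work

Duchi et al. [4] analyzed mirror descent with dependent convex samples by comparing each iterate with an earlier one. Our Lemma 1 refines this idea. Biyikoglu and Srikant [5] removed the logarithm from the expected rate for minimization, and Fort, Juditsky and Liang [6] give further bounds for convex samples. Alacaoglu and Lyu [7] study stationarity in nonconvex problems with dependent data.

For finite-sum saddle point problems, P. Wang et al. [8] obtain nearly optimal rates in smooth and nonsmooth settings. Their primal-dual risk takes the expectation before the maximum, and such a weak gap can be much smaller than $\mathbb E\,\mathrm{Err}$ [9]. Beznosikov et al. [10] and Solodkin et al. [11] bound the stronger gap for variational inequalities, using random batches and a Lipschitz mean operator.

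Lower bounds in terms of the mixing time appear in [4, 12, 13]. Bresler et al. [14] show that SGD with a constant step size is suboptimal for Markovian least squares, whereas dropping data is optimal. That is the closest earlier separation. Ours holds for all non-increasing schedules and identifies the dependence on the regularity of the samples.

We borrow two further ideas. Storing samples in the iterate is a device from generalization lower bounds for gradient descent [15, 16]. Controlling two nonsmooth trajectories through monotonicity comes from the stability analysis of Bassily et al. [17].

## 3 Main Theorems

Theorem 1 states the exact rate. It follows from the upper bound in Theorem 2 and the examples in Theorem 3. Theorem 4 treats arbitrary step sizes. Complete proofs are in Section 6.

**Assumption 1 (Domain).** The diameter of $\mathcal X$ is at most $D$.

**Assumption 2 (Step size).** The step sizes are deterministic, and $\alpha_1\ge\dots\ge\alpha_T>0$.

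**Assumption 3 (Lipschitz).** The function $\Phi$ is measurable and continuously differentiable in $z$, and $\|G\|\le L_1$.

**Assumption 4 (Smooth).** Every $G(\cdot,\xi)$ is $L_2$-Lipschitz on $\mathcal X$.

**Assumption 5 (Weak convexity).** Every $\Phi(x,y,\xi)+\frac\rho2\|x\|^2-\frac\rho2\|y\|^2$ is convex-concave on $\mathcal X$.

**Assumption 6 (Mixing time).** The sequence $\xi_0,\xi_1,\dots$ is a Markov chain with kernel $P$, stationary law $\Pi$ and an arbitrary initial state. The distance $d(k)=\sup_{\xi,A}|P^k(\xi,A)-\Pi(A)|$ satisfies $d(\tau)\le1/4$.

The value $L_2=\infty$ or $\rho=\infty$ means that the corresponding assumption is dropped. Assumption 4 implies Assumption 5 with $\rho=L_2$, so we always take $\rho\le L_2$. The setting of [1] corresponds to $\rho=L_2<\infty$.

Throughout, $n=T/\tau$. The letter $C$ and the symbol $\asymp$ involve only universal constants, which do not depend on the dimension.

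### 3.1 Exact Rate for Convex-Concave Saddle Point Problems

**Theorem 1.** *Let $2\le\tau\le T$ be integers and let $0\le\rho\le L_2\le\infty$. Then*

$$
\inf_{\alpha}\ \sup\ \mathbb E\,\mathrm{Err}(\tilde z)\ \asymp\ L_1D\,\min\left\{1,\ \frac1{\sqrt n}+\min\left[\Big(\frac{\Lambda D}{L_1n}\Big)^{1/2},\Big(\frac{\rho D}{L_1n}\Big)^{1/3}\right]\right\},
$$

*with $\Lambda=L_2$. The infimum is over schedules satisfying Assumption 2. The supremum is over problems and initial points satisfying the other assumptions.*

*If the supremum is restricted to minimization problems, the same formula holds with $\Lambda=\sqrt{\rho L_2}$. In both cases, $\Lambda=\infty$ when $L_2=\infty$.*

### 3.2 Finite Sample Upper Bound

**Theorem 2.** *Under Assumptions 1–6, with $\Lambda$ as above, for every $\delta\in(0,1)$ we have with probability at least $1-\delta$*

$$
\mathrm{Err}(\tilde z)\le\frac CS\left[D^2\log\frac2\delta+\tau L_1D\alpha_1+\tau L_1^2Q+L_1D\min\Big\{\Lambda\tau Q,\ \sqrt{\rho\tau QS}\Big\}\right].
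$$

*The same bound holds in expectation, with $\log(2/\delta)$ replaced by $1$.*

*Proof sketch.* Take $L_1=D=1$. A finite difference at scale $\lambda$ costs $\rho\lambda$ because of nonconvexity. It costs a further $\tau\alpha/\lambda$ because the iterate moves during a mixing time. Balancing the two gives $\sqrt{\rho\tau\alpha}$. The resulting inequality holds for each fixed comparison point. Taking that point from an independent run bounds the variance of the iterates, and a martingale inequality then controls all comparison points together.

**Remark.** (1) With $\Lambda=\infty$, the proof does not use differentiability. It covers $L_1$-Lipschitz samples satisfying Assumption 5, with any measurable choice of subgradients and supergradients for which $\|G\|\le L_1$. (2) For $\rho=0$, a tuned constant step size gives the gap $\mathcal O\big(L_1D\sqrt{\tau\log(2/\delta)/T}\big)$. This case includes the GTD algorithms.

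### 3.3 Finite Sample Lower Bounds

**Theorem 3.** *Let $L_1=D=1$, $2\le\tau\le T$ and $1/n\le\varepsilon\le1/4$. Call a sample path* bad *if, for every sequence $\alpha_1\ge\dots\ge\alpha_T\ge0$, every point in the convex hull of $z_1,\dots,z_{T+1}$ has gap at least $\varepsilon/64$. The following problems exist, each driven by a finite chain satisfying Assumption 6.*

*(i) A saddle point problem on a planar rectangle, with linear $\phi$ and*

$$L_2\le C\varepsilon^2n,\qquad\rho\le C\varepsilon^3n,$$

*for which every sample path is bad.*

*(ii) For each $\gamma\in[\varepsilon,1/4]$ and $\delta\in(0,1)$, a minimization problem on $[0,\frac12]\times\{q\in\mathbb R^J:\|q\|\le\frac14\}$, where $J=\lceil T^2/\delta\rceil$, with*

$$L_2\le C\varepsilon^2n/\gamma,\qquad\rho\le C\gamma\varepsilon^2n,$$

*for which the sample path is bad with probability at least $1-\delta$.*

*Proof sketch.* While the step size is at least $1/(16\varepsilon T)$, the iterate records the recent noise, and the coordinate that should make progress does not move. Once the step size falls below this level, the remaining steps are too small to carry that coordinate to the solution.

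**Theorem 4.** *Let $\rho=L_2=\infty$ and $2\le\tau\le T$. If the infimum in Theorem 1 is taken over all deterministic schedules $\alpha_t\ge0$ with $S>0$, its value is of order $L_1D\sqrt{\log(2n)/n}$.*

We now discuss what these theorems say.

**The smoothness term is necessary.** Setting $\rho=L_2$ in Theorem 1 shows that (1), capped at $L_1D$, can be improved only by logarithmic factors. Theorem 2 removes those factors.

**Dependence changes the exponent.** In (1), the mixing time multiplies the i.i.d. rate by a coefficient. For weakly convex-concave samples, passing from independent data to $\tau=2$ changes the worst-case rate from $T^{-1/2}$ to $T^{-1/3}$. Tail averaging, last iterates and scalar AdaGrad step sizes do not help, since Theorem 3 covers all of them.

**Saddle point problems are harder than minimization.** For $L_1=D=\rho=1$ and $L_2=n^{1/3}$, the two rates are $n^{-1/3}$ and $n^{-5/12}$ respectively.

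**Scope of the lower bounds.** Theorems 3 and 4 concern the recursion (2) on general problems. They do not apply to all algorithms, and the examples are not GTD instances. The examples depend on $T$. Part (i) of Theorem 3 uses a short dual interval, but part (ii) gives the last three rows of the table on a cylinder of fixed proportions.

## 4 An Example

The case $\tau=2$ of Theorem 3(i) can be checked by hand. Let $w_0=1$, let $w_1,w_2,\dots$ be independent uniform signs, and let $\xi_t=(w_{t-1},w_t)$. For $T\ge200$, put $\varepsilon=T^{-1/3}/16$ and $h=T^{-2/3}/16$. On $[-\frac14,\frac14]\times[-h,h]$, define

$$
\Phi(x,y,\xi_t)=\varepsilon x+\frac y4\Big(w_t-w_{t-1}\sin\big(4T^{1/3}x\big)\Big).
$$

The expected objective is $\varepsilon x$, and Assumption 5 holds with $\rho=1/4$.

Start at $(0,h)$. As long as the step sizes are at least $T^{-2/3}$, we have $y_t=hw_{t-1}$, and the observed $x$-gradient is exactly zero. All later steps together move $x$ by at most $1/8$. The gap therefore stays at least $T^{-1/3}/128$.

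The samples with even indices are independent. Using only those gives an expected gap of $\mathcal O(T^{-1/2})$ [3]. Discarding half of the data thus improves the exponent.

## 5 Conclusion

We determined the worst-case rate of the saddle point algorithm of [1] for all values of the smoothness and weak convexity parameters. Its dependence on smoothness is unavoidable in general and disappears for convex-concave samples. Between these cases lies a regime with rate $(\tau/T)^{1/3}$. The exact rate for non-monotone schedules with general finite $L_2$ and $\rho$ is not settled here.

## 6 Supplementary

Section 6.1 fixes notation, Section 6.2 proves the theorems, and Section 6.3 proves the lemmas.

### 6.1 Assumptions and notation

Rescale so that $L_1=D=1$. This replaces $(L_2,\rho,\alpha_t)$ by $(L_2D/L_1,\ \rho D/L_1,\ \alpha_tL_1/D)$ and divides the gap by $L_1D$.

Let $\mathcal F_t=\sigma(\xi_0,\dots,\xi_t)$ and $G_t=G(z_t,\xi_t)$. Write $\mathbb E_s$ for expectation given $\mathcal F_{s-1}$, defined for every history through the kernel $P$. The point $z_s$ is $\mathcal F_{s-1}$-measurable.

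Standard submultiplicativity [18, Chapter 4] gives $d(k)\le2^{-\lfloor k/\tau\rfloor}$. Hence

$$
\sum_{k\ge1}d(k)\le2\tau,\qquad\sum_{k\ge1}k\,d(k)\le4\tau^2.\tag{3}
$$

For $z=(x,y)$ and $u=(u_x,u_y)$, define

$$
F(z,u,\xi)=\Phi(x,u_y,\xi)-\Phi(u_x,y,\xi),\qquad f(z,u)=\mathbb E_\Pi F(z,u,\xi).
$$

The function $f$ is convex and $\sqrt2$-Lipschitz in $z$, and concave in $u$. It satisfies $f(z,u)=-f(u,z)$ and $\mathrm{Err}(z)=\max_uf(z,u)\le\sqrt2$. Assumption 5 gives

$$
F(z,u,\xi)\le\langle G(z,\xi),z-u\rangle+\tfrac\rho2\|z-u\|^2.\tag{4}
$$

Since projection is nonexpansive,

$$
\alpha_t\langle G_t,z_t-u\rangle\le\tfrac12\|z_t-u\|^2-\tfrac12\|z_{t+1}-u\|^2+\tfrac12\alpha_t^2.\tag{5}
$$

We use the Bernstein form of Pinelis' inequality [19, Theorem 3.4]. If $M_i$ are martingale differences in a Euclidean space, with $\|M_i\|\le b$ and $\sum_i\mathbb E[\|M_i\|^2\mid\text{past}]\le\sigma^2$ almost surely, then

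$$
\mathbb P\Big(\Big\|\sum_iM_i\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2\sigma^2+2br/3}\Big).\tag{6}
$$

### 6.2 Proofs

#### 6.2.1 Proof of Theorem 2

We may assume $\rho<\infty$. Define

$$
\beta_t=\max\Big\{\alpha_t,\ \ 2\sum_{j<t}\alpha_jd(t-j),\ \ \Big(8\sum_{j<t}\alpha_j^2(t-j)d(t-j)\Big)^{1/2}\Big\}
$$

and $e_t=3\beta_t+3\min\{\Lambda\beta_t,\sqrt{\rho\beta_t}\}$.

By (3) and Young's convolution inequality, $\sum_t\beta_t^2\le(1+16\tau^2+32\tau^2)Q\le49\tau^2Q$. Cauchy–Schwarz gives $\sum_t\alpha_t\beta_t\le7\tau Q$, and then $\sum_t\alpha_t\sqrt{\beta_t}\le\sqrt{7\tau QS}$. Therefore

$$
\sum_t\alpha_te_t\le21\Big(\tau Q+\min\big\{\Lambda\tau Q,\sqrt{\rho\tau QS}\big\}\Big).\tag{7}
$$

We need three lemmas.

**Lemma 1.** *Fix $u\in\mathcal X$. Let $\psi(z,\xi)$ be measurable and continuous in $z$, with $|\psi|\le\sqrt2$ and $\mathbb E_\Pi\psi(z,\xi)\ge f(z,u)$. Let $\omega$ be a polynomial of degree at most two with nonnegative coefficients. Suppose that, for all $z,z',\xi$,*

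$$
\psi(z',\xi)\le\langle G(z,\xi),z-u\rangle+\omega(\|z-z'\|).\tag{8}
$$

*Then, for $s\le t$,*

$$
\mathbb E_sf(z_t,u)\le\mathbb E_s\langle G_t,z_t-u\rangle+3d(t-s+1)+\omega(\beta_t).
$$

**Lemma 2.** *For every history, every $u\in\mathcal X$ and all $s\le t$,*

$$
\mathbb E_sf(z_t,u)\le\mathbb E_s\langle G_t,z_t-u\rangle+3d(t-s+1)+e_t.
$$

**Lemma 3.** *For an interval $I=\{s,\dots,s'-1\}$, put*

$$
V_I=\sum_{t\in I}\alpha_t\big(\alpha_t+e_t+3d(t-s+1)\big).
$$

*Then $\mathbb E_s\|z_t-\mathbb E_sz_t\|^2\le2V_I$ for $s\le t\le s'$.*

*Blocks.* Divide $\{1,\dots,T\}$ into consecutive blocks, closing each as soon as its step sizes sum to at least $1$. The last block may have a smaller sum. By monotonicity, a block with more than one element has sum less than $2$.

Consider a block that starts at $s>1$. The preceding block has sum at least $1$, and all its steps are at least $\alpha_s$. Its squared steps therefore sum to at least $\alpha_s$. It follows that the first steps of all blocks sum to at most $\alpha_1+Q$. With (3) and (7), this gives

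$$
V:=\sum_IV_I\le6\tau\alpha_1+28\tau Q+21\min\big\{\Lambda\tau Q,\sqrt{\rho\tau QS}\big\}.\tag{9}
$$

*A martingale.* Place the origin at $z_1$, so that $\|z\|\le1$ on $\mathcal X$. For a block $I=\{s,\dots,s'-1\}$ and $t\in I$, let $\bar z_t=\mathbb E_sz_t$. Define $M_I=(M_I^1,M_I^2,M_I^3)$ by

$$
M_I^1=\tfrac12\|z_{s'}\|^2-\tfrac12\mathbb E_s\|z_{s'}\|^2,\qquad M_I^2=z_{s'}-\mathbb E_sz_{s'},\qquad M_I^3=\sum_{t\in I}\alpha_t(z_t-\bar z_t).
$$

These are martingale differences indexed by the blocks. For a one-element block, $M_I^3=0$. The three components thus have norms at most $\frac12$, $1$ and $2$, so $\|M_I\|\le3$. The map $z\mapsto\frac12\|z\|^2$ is $1$-Lipschitz on $\mathcal X$, so Lemma 3 and Minkowski's inequality give

$$
\mathbb E_s\|M_I\|^2\le2V_I+2V_I+8V_I=12V_I.
$$

*The gap.* Jensen's inequality, Lemma 2 and (5) show that, for all $u$ simultaneously,

$$
\begin{aligned}
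\sum_{t\in I}\alpha_tf(\bar z_t,u)&\le\tfrac12\|z_s-u\|^2-\tfrac12\mathbb E_s\|z_{s'}-u\|^2+V_I\\
&=\tfrac12\|z_s-u\|^2-\tfrac12\|z_{s'}-u\|^2+M_I^1-\langle M_I^2,u\rangle+V_I.
\end{aligned}
$$

Sum over the blocks and use the convexity of $f(\cdot,u)$. The weighted average of the points $\bar z_t$ equals $\tilde z-S^{-1}\sum_IM_I^3$. Hence

$$
\begin{aligned}
S\,\mathrm{Err}(\tilde z)&\le\tfrac12+V+\Big|\sum_IM_I^1\Big|+\Big\|\sum_IM_I^2\Big\|+\sqrt2\,\Big\|\sum_IM_I^3\Big\|\\
&\le\tfrac12+V+2\Big\|\sum_IM_I\Big\|.
\end{aligned}
$$

Let $\ell=\log(2/\delta)$. By (6), with probability at least $1-\delta$,

$$
\Big\|\sum_IM_I\Big\|\le\sqrt{24V\ell}+2\ell\le3V+4\ell.
$$

Thus $S\,\mathrm{Err}(\tilde z)\le\frac12+7V+8\ell$, and (9) gives the theorem. Integrating the tail gives the bound in expectation. ∎

#### 6.2.2 Proof of Theorem 3

*The chain.* Let $m=\lfloor\tau/2\rfloor$, so that $\tau/3\le m\le\tau/2$. Let $w_t$ take values in the signed basis vectors $\{\pm\mathbf e_1,\dots,\pm\mathbf e_J\}$. At each step it is redrawn uniformly with probability $2/(m+1)$, and is otherwise unchanged. Set

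$$
\xi_t=(w_{t-m},\dots,w_t),\qquad w_{-m}=\dots=w_0=\mathbf e_1.
$$

From any initial state, conditional on a redraw in the first $m$ steps, $\xi_{2m}$ has the stationary law. Hence

$$
d(\tau)\le d(2m)\le\Big(\frac{m-1}{m+1}\Big)^m\le e^{-2}<\frac14.
$$

Let $v_t=w_{t-1}$ if $w_{t-m}=\dots=w_{t-1}$, and let $v_t=0$ otherwise. Both $w=w_t$ and $v=v_t$ are functions of $\xi_t$, with symmetric laws under $\Pi$. Put $\theta=\Pi(v\ne0)$. Then $\theta=1$ for $m=1$, and otherwise $\theta\ge(\frac{m-1}{m+1})^{m-1}\ge e^{-2}>1/8$.

Define

$$
a=\frac1{16\varepsilon T},\qquad h=\frac{ma}{16}.
$$

Then $ma\le1/32$ and $1/h\le768\,\varepsilon n$. Given a non-increasing schedule, let $t_0$ be the number of steps with $\alpha_t\ge a$. These are its first $t_0$ steps.

**Part (i).** Take $J=1$, $\mathcal X=[-\frac14,\frac14]\times[-h,h]$, $z_1=(0,h)$, and

$$
\Phi(x,y,\xi)=\varepsilon|v|x+\frac y4\Big(w-v\sin\frac{4\varepsilon x}h\Big).
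$$

Then $\phi=\varepsilon\theta x$, and

$$
\partial_x\Phi=\varepsilon\Big(|v|-\frac{vy}h\cos\frac{4\varepsilon x}h\Big),\qquad\partial_y\Phi=\frac14\Big(w-v\sin\frac{4\varepsilon x}h\Big).
$$

Thus $|\partial_x\Phi|\le2\varepsilon$ and $\|G\|\le1$. Moreover,

$$
|\Phi_{xx}|\le4\varepsilon^2/h,\qquad|\Phi_{xy}|\le\varepsilon/h,\qquad\Phi_{yy}=0.
$$

We may take $\rho=4\varepsilon^2/h$ and $L_2=2\varepsilon/h$, which satisfy the stated bounds.

We show by induction that $x_t=0$ for $t\le t_0+1$. Suppose that $t\le t_0$ and $x_1=\dots=x_t=0$. For each $j<t$, the point $y_{j+1}$ is the projection of $y_j+\alpha_jw_j/4$. There are three cases.

- If $v_t=0$, the $x$-gradient vanishes.
- If $v_t\ne0$ and $t>m$, the last $m$ steps all pushed $y$ in direction $v_t$, with total length at least $ma/4\ge2h$. Hence $y_t=hv_t$.
- If $v_t\ne0$ and $t\le m$, then $w_0=\dots=w_{t-1}=1$. Hence $y$ has stayed at $h=hv_t$.

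In each case $\partial_x\Phi(z_t,\xi_t)=0$, so $x_{t+1}=0$.

The remaining steps move $x$ by at most $2\varepsilon aT=1/8$. Every point in the convex hull of the iterates therefore has gap $\varepsilon\theta(x+\frac14)\ge\varepsilon/64$.

**Part (ii).** Write $z=(p,q)$ and start at $(0,\mathbf e_1/16)$. Let $H=\gamma h/\varepsilon\ge h$, and let $\chi(b)$ be the projection of $b/H$ onto $[-1,1]$. Put

$$
R(b)=2\chi(b)-\chi(b)|\chi(b)|,\qquad K(b)=\frac1{16}\int_0^b\chi(r)\,dr.
$$

The function $K$ is convex and nonnegative. The function $R$ is odd and continuously differentiable, and $R(b)\ge\chi(b)$ for $b\ge0$. It satisfies $|R|\le1$, $|R'|\le2/H$ and, almost everywhere, $|R''|\le2/H^2$. Define

$$
W(p,b)=K(b)+\frac H{64}\tanh\Big(\frac{64\gamma p}H\Big)R(b),
$$

$$
\Phi(p,q,\xi)=-\varepsilon\|v\|p-\tfrac14\langle w,q\rangle+W(p,\langle v,q\rangle).
$$

*The expected objective.* Since $R$ is odd and $v$ is symmetric, $\phi=-\varepsilon\theta p+\mathbb E_\Pi K(\langle v,q\rangle)$. This function is convex, and $\mathrm{Err}(p,q)\ge\varepsilon\theta(\frac12-p)$.

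*Regularity.* We have $|W_p|\le\gamma$ and $|W_b|\le\frac1{16}+\frac1{32}<\frac18$, so $\|G\|\le1$. The gradient of $W$ is Lipschitz on $\mathbb R^2$, so it suffices to bound the Hessian almost everywhere. We always have $|W_{pp}|\le64\gamma^2/H$. For $|b|>H$, the other entries vanish. For $0<|b|<H$,

$$
|W_{pb}|\le\frac{2\gamma}H,\qquad\frac1{32H}\le W_{bb}\le\frac3{32H}.
$$

In this region, completing the square bounds the smallest eigenvalue below by

$$
-|W_{pp}|-W_{pb}^2/W_{bb}\ge-192\gamma^2/H.
$$

The Hessian norm is at most $5/H$ in both regions. Composition with the linear contraction $(p,q)\mapsto(p,\langle v,q\rangle)$ preserves these bounds. Since $1/H\le768\,\varepsilon^2n/\gamma$, the claims about $L_2$ and $\rho$ follow.

*The recorded noise.* With probability at least $1-T^2/J\ge1-\delta$, the redraws up to time $T$ use distinct coordinates, all different from the first. We show that every such path is bad.

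A *run* is a maximal time interval on which $w_t$ is constant. Fix a run with value $w$, and let $b_j=\langle w,q_j\rangle$. A coordinate of $q$ stays zero until it is drawn. Hence $b_j$ starts at $0$, except in the initial run, where $b_1=1/16$.

During the run, $-\nabla_q\Phi=\frac14w-W_bv_j$ has norm at most $\frac12$ and inner product at least $\frac18$ with $w$. Projection onto the ball multiplies the new point by a factor between $1/(1+2\alpha_j)$ and $1$. By induction, for each $j\ge1$ in the run,

$$
b_{j+1}\ge\frac{b_j+\alpha_j/8}{1+2\alpha_j}\ge0,\qquad\frac1{16}-b_{j+1}\le\frac{1/16-b_j}{1+2\alpha_j}.
$$

Consequently $\langle v_t,q_t\rangle\ge0$ for every $t$.

Now suppose that $v_t\ne0$ and $t\le t_0$. If $w_{t-1}$ belongs to the initial run, then $\langle v_t,q_t\rangle\ge1/16\ge h$. Otherwise its run has contained at least $m$ steps of size at least $a$, so

$$
\langle v_t,q_t\rangle\ge\frac1{16}\Big(1-\frac1{1+2ma}\Big)\ge h.
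$$

*Progress.* We have

$$
\partial_p\Phi=-\varepsilon\|v\|+\gamma\operatorname{sech}^2(64\gamma p/H)\,R(\langle v,q\rangle).
$$

Along the path, this derivative is always at least $-\varepsilon$. For $t\le t_0$ and $p_t=0$, it is zero if $v_t=0$, and is otherwise at least $-\varepsilon+\gamma h/H=0$. Projection therefore keeps $p_t=0$ up to time $t_0+1$. Afterwards $p_t\le\varepsilon aT=1/16$. The gap on the convex hull is at least $\frac7{16}\varepsilon\theta\ge\varepsilon/64$. ∎

#### 6.2.3 Proof of Theorem 1

Put $r_*=n^{-1/2}+\min\{(\Lambda/n)^{1/2},(\rho/n)^{1/3}\}$.

*Upper bound.* If $r_*\ge1$, use $\mathrm{Err}\le\sqrt2$. Otherwise take $\alpha_t=1/(Tr_*)$. Theorem 2 gives

$$
\mathbb E\,\mathrm{Err}(\tilde z)\le C\left(r_*+\frac1n+\frac1{nr_*}+\min\Big\{\frac\Lambda{nr_*},\sqrt{\frac\rho{nr_*}}\Big\}\right).
$$

Each term in parentheses is at most $r_*$.

*The lower bound $n^{-1/2}$.* This is a standard testing argument; compare [4]. Let $\Phi=\xi x$ on $[-\frac12,\frac12]$, and let $\varepsilon=1/(4\sqrt n)$. Start at $\xi_0=1$. At each step, redraw $\xi$ with probability $2/(\tau+1)$ from a law on $\{\pm1\}$. The mean of this law is $\varepsilon$ in one problem and $-\varepsilon$ in the other. Both chains have $d(\tau)\le e^{-2}$.

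The expected number of redraws is at most $2n$. The Kullback–Leibler divergence between the two path laws is therefore at most

$$
2n\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le6n\varepsilon^2=\frac38.
$$

By Pinsker's inequality, their total variation distance is less than $1/2$. In one of the two problems, with probability at least $1/4$, the output lies in the closed half-interval not containing the minimizer. Its gap is then at least $\varepsilon/2$.

*The remaining term.* Now let $\varepsilon=c\min\{1,(\Lambda/n)^{1/2},(\rho/n)^{1/3}\}$, where $c\le1/4$ is a small universal constant. If $\varepsilon<1/n$, the preceding bound suffices. Otherwise Theorem 3 applies.

For saddle point problems, use part (i). Its constants are at most $Cc^2L_2$ and $Cc^3\rho$.

For minimization, use part (ii). Take $\gamma=\varepsilon$ if $L_2=\infty$, and $\gamma=\max\{\varepsilon,\frac14\sqrt{\rho/L_2}\}$ otherwise. Then

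$$
\varepsilon^2n/\gamma\le4c^2L_2,\qquad\gamma\varepsilon^2n\le c^2\rho.
$$

For small $c$, each example lies in the required class and has expected gap at least $\varepsilon/128$, taking $\delta=1/2$. ∎

#### 6.2.4 Proof of Theorem 4

*Upper bound.* We apply the argument of [3] to a subsample. Let $k=\tau\lceil\log_2(2n)\rceil$. If $k>T$, the bound $\mathrm{Err}\le\sqrt2$ suffices. Otherwise let $N=\lfloor T/k\rfloor$. Use step size $N^{-1/2}$ at multiples of $k$, and zero elsewhere.

Put $\bar G_j=\mathbb E[G_{jk}\mid\mathcal F_{(j-1)k}]$. This vector is within $2d(k)\le1/n$ of $\mathbb E_\Pi G(z_{jk},\xi)$. The vectors $\Delta_j=\bar G_j-G_{jk}$ are martingale differences with $\mathbb E\|\Delta_j\|^2\le1$. With the origin at $z_1$, convexity-concavity and (5) give

$$
N\,\mathrm{Err}(\tilde z)\le\sqrt N+\frac Nn+\sum_j\langle\Delta_j,z_{jk}\rangle+\Big\|\sum_j\Delta_j\Big\|.
$$

Hence $\mathbb E\,\mathrm{Err}(\tilde z)\le2/\sqrt N+1/n$, as required.

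*Lower bound.* Fix a schedule. Let $t_1<t_2<\cdots$ be the times of its positive steps, and put $t_0=0$. Define

$$
\varepsilon=\frac18\sqrt{\frac{\log_2(2n)}n},\qquad h=\min\Big\{\frac14,\ \frac18\min_{j\ge1}\alpha_{t_j}\Big\}.
$$

Take $\mathcal X=[-\frac14,\frac14]\times[-h,h]$ and $z_1=(0,h)$.

Let $A$ be the finite set consisting of $0$ and all points reachable from it by the successive projected moves $x\mapsto x\pm\alpha_{t_j}/2$. Choose a continuously differentiable function $\nu$ such that

$$
\nu=0\ \text{ and }\ \nu'=1\ \text{ on }A,\qquad|\nu|\le h/2,\qquad|\nu'|\le1.
$$

Such a function is obtained by placing a copy of $r\mapsto r(1-r^2/\eta^2)_+^2$ at each point of $A$, with $\eta>0$ small enough.

Let $w_t$ be the symmetric chain on $\{\pm1\}$ with $w_0=1$ and one-step correlation $2^{-1/\tau}$. Let $B_t$ be Bernoulli$(\varepsilon)$ variables, independent of each other and of this chain. Then $\xi_t=(w_t,B_t)$ has $d(\tau)=1/4$. Define

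$$
\Phi=\frac12\Big(Bx-(1-B)\frac{wy}h\nu(x)\Big)+\frac{wy}4.
$$

We have $\|G\|\le1$ and $\phi=\varepsilon x/2$.

By induction, $x$ stays in $A$, and $y$ equals $hw_{t_j}$ after step $t_j$. Indeed, given these facts before step $t_j$, the $y$-gradient is $w_{t_j}/4$ and the $x$-gradient is $\zeta_j/2$, where

$$
\zeta_j=B_{t_j}-(1-B_{t_j})w_{t_j}w_{t_{j-1}}\in\{\pm1\}.
$$

The flips of $w$ are independent, so the signs $\zeta_j$ are independent. Their means are

$$
\mu_j=\varepsilon-(1-\varepsilon)2^{-(t_j-t_{j-1})/\tau}\le\varepsilon.
$$

Since $\log_2(2n)\le2\sqrt{2n}$, we have $\varepsilon\le\frac14(2n)^{-1/4}$. Thus $\mu_j>0$ requires $t_j-t_{j-1}>\frac\tau4\log_2(2n)$, which holds for at most $4n/\log_2(2n)$ indices. Writing $\mu_j^+=\max(\mu_j,0)$, we obtain $\sum_j(\mu_j^+)^2\le1/16$.

The output $\tilde x$ is an odd function of $(\zeta_j)$ and is non-increasing in each coordinate. Raising the means to $\mu_j^+$ can therefore only decrease $\mathbb P(\tilde x\ge0)$. For uniform signs, this probability is at least $1/2$.

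The divergence of the product law with means $\mu_j^+$ from the uniform law is at most $\sum_j(\mu_j^+)^2\le1/16$. Pinsker's inequality now gives $\mathbb P(\tilde x\ge0)\ge1/4$. On this event, the gap is at least $\varepsilon/8$. ∎

### 6.3 Proof of lemmas

**Proof of Lemma 1.** For $s\le j\le t$, let

$$
r_j=\sum_{i=j}^{t-1}\alpha_i,\qquad U_j=\{z\in\mathcal X:\|z-z_j\|\le r_j\}.
$$

Since $\|z_{j+1}-z_j\|\le\alpha_j$, we have $U_s\supseteq\dots\supseteq U_t=\{z_t\}$. Define the random functions

$$
\Psi_j(\xi)=\max_{s\le i\le j}\Big\{\max_{z\in U_i}\psi(z,\xi)-\omega(2r_i)\Big\}.
$$

The function $\Psi_j$ is determined by $\mathcal F_{j-1}$. Each $U_i$ contains $z_t$ and has diameter at most $2r_i$. By (8),

$$
\psi(z_t,\xi)-\omega(0)\le\Psi_t(\xi)\le\langle G(z_t,\xi),z_t-u\rangle.\tag{10}
$$

Because the sets are nested,

$$
0\le\Psi_{j+1}-\Psi_j\le\omega(2r_j)-\omega(2r_{j+1}).
$$

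Also, $\Psi_s$ takes values in an interval of length $2\sqrt2<3$.

Write $\Psi_t=\Psi_s+\sum_{j=s}^{t-1}(\Psi_{j+1}-\Psi_j)$. Given $\mathcal F_j$, the law of $\xi_t$ is within $d(t-j)$ of $\Pi$ in total variation. Applying this to each term gives

$$
\mathbb E_s\Big[\int\Psi_t\,d\Pi-\Psi_t(\xi_t)\Big]\le3d(t-s+1)+\sum_{j=s}^{t-1}\big[\omega(2r_j)-\omega(2r_{j+1})\big]d(t-j).
$$

We have $2r_j-2r_{j+1}=2\alpha_j$, and

$$
(2r_j)^2-(2r_{j+1})^2\le8\alpha_jr_j\le8\alpha_j^2(t-j).
$$

By the definition of $\beta_t$, the last sum is at most $\omega(\beta_t)-\omega(0)$. Combining this with (10) proves the lemma. ∎

**Proof of Lemma 2.** We apply Lemma 1 in three ways.

*(a) Weak convexity.* For $\lambda\in(0,1]$, put

$$
\psi(z,\xi)=\lambda^{-1}F\big(z,\ z+\lambda(u-z),\ \xi\big).
$$

Since $|F(z,z',\xi)|\le\sqrt2\|z-z'\|$, we have $|\psi|\le\sqrt2$. Concavity of $f(z,\cdot)$ and $f(z,z)=0$ give $\mathbb E_\Pi\psi\ge f(z,u)$.

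The function $\lambda\psi$ is a difference of two $1$-Lipschitz functions of $z$. Together with (4), this proves (8) with

$$
\omega(r)=\rho\lambda/2+2r/\lambda.
$$

Take $\lambda=\sqrt{\beta_t/\rho}$ if $\beta_t\le\rho$, and $\lambda=1$ otherwise. In both cases, $\omega(\beta_t)\le3\beta_t+3\sqrt{\rho\beta_t}$.

*(b) Smooth saddle point problems.* Suppose $L_2<\infty$, and take $\psi(z,\xi)=\langle G(z,\xi),z-u\rangle$. It is bounded by $1$. Its mean is at least $f(z,u)$, because $\phi$ is convex-concave. It is $(1+L_2)$-Lipschitz in $z$, so (8) holds with $\omega(r)=(1+L_2)r$.

*(c) Smooth minimization.* Suppose $L_2<\infty$, and use $\psi$ from (a). Let $r=\|z-z'\|$ and $z''=z'+\lambda(u-z')$, so that $\|z''-z\|\le\lambda+r$. Expand around $z$, bounding $\Phi(z',\xi)$ above by smoothness and $\Phi(z'',\xi)$ below by weak convexity:

$$
\lambda\psi(z',\xi)=\Phi(z',\xi)-\Phi(z'',\xi)\le\lambda\langle G(z,\xi),z'-u\rangle+\frac{L_2}2r^2+\frac\rho2(\lambda+r)^2.
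$$

Since $\rho\le L_2$, condition (8) holds with

$$
\omega(r)=\rho\lambda+r+\frac{3L_2r^2}{2\lambda}.
$$

If $\rho>0$ and $\beta_t\sqrt{L_2/\rho}\le1$, take $\lambda=\beta_t\sqrt{L_2/\rho}$. Then $\omega(\beta_t)=\beta_t+\frac52\beta_t\sqrt{\rho L_2}$.

Otherwise $\rho\le\beta_t\sqrt{\rho L_2}$, and (a) with $\lambda=1$ gives $\omega(\beta_t)\le2\beta_t+\frac12\beta_t\sqrt{\rho L_2}$.

The best applicable choice gives $\omega(\beta_t)\le e_t$. ∎

**Proof of Lemma 3.** Given $\mathcal F_{s-1}$, run a second, independent continuation of the chain and the algorithm. Denote its iterates and gradients by $z_t'$ and $G_t'$, so that $z_s'=z_s$. Nonexpansiveness gives

$$
\|z_{t+1}-z_{t+1}'\|^2\le\|z_t-z_t'\|^2-2\alpha_t\big[\langle G_t,z_t-z_t'\rangle+\langle G_t',z_t'-z_t\rangle\big]+4\alpha_t^2.
$$

By conditional independence, Lemma 2 applies to the first continuation with $u=z_t'$, and to the second with $u=z_t$. Since $f(z_t,z_t')+f(z_t',z_t)=0$, the conditional mean of the bracket is at least $-2\big(e_t+3d(t-s+1)\big)$.

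Summing gives $\mathbb E_s\|z_t-z_t'\|^2\le4V_I$ for $s\le t\le s'$. The left side equals $2\,\mathbb E_s\|z_t-\mathbb E_sz_t\|^2$. ∎

## References

[1] Y. Wang, W. Chen, Y. Liu, Z.-M. Ma and T.-Y. Liu. Finite sample analysis of the GTD policy evaluation algorithms in Markov setting. *NIPS*, 2017. arXiv:1809.08926.

[2] B. Liu, J. Liu, M. Ghavamzadeh, S. Mahadevan and M. Petrik. Finite-sample analysis of proximal gradient TD algorithms. *UAI*, 2015.

[3] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4):1574–1609, 2009.

[4] J. C. Duchi, A. Agarwal, M. Johansson and M. I. Jordan. Ergodic mirror descent. *SIAM Journal on Optimization*, 22(4):1549–1578, 2012.

[5] Y. A. Biyikoglu and R. Srikant. Non-ergodic Markovian mirror descent with unbounded noise. arXiv:2610.34433, 2026.

[6] G. Fort, A. Juditsky and J. Liang. Stochastic mirror descent under dependent observations. arXiv:2610.41251, 2026.

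[7] A. Alacaoglu and H. Lyu. Convergence of first-order methods for constrained nonconvex optimization with dependent data. arXiv:2203.15797, 2022.

[8] P. Wang, Y. Lei, Y. Ying and D.-X. Zhou. Stability and generalization for Markov chain stochastic gradient methods. *NeurIPS*, 2022.

[9] R. Bassily, C. Guzmán and M. Menart. Differentially private algorithms for the stochastic saddle point problem with optimal rates for the strong gap. *COLT*, 2023.

[10] A. Beznosikov, S. Samsonov, M. Sheshukova, A. Gasnikov, A. Naumov and E. Moulines. First order methods with Markovian noise: from acceleration to variational inequalities. *NeurIPS*, 2023.

[11] V. Solodkin, A. Veprikov and A. Beznosikov. Methods for optimization problems with Markovian stochasticity and non-Euclidean geometry. arXiv:2408.01848, 2024.

[12] M. Even. Stochastic gradient descent under Markovian sampling schemes. arXiv:2302.14428, 2023.

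[13] D. Sarkar, A. Chakrabartty and V. Aggarwal. High-probability PL-SGD with Markovian noise: optimal mixing and tail dependence. arXiv:2606.26316, 2026.

[14] G. Bresler, P. Jain, D. Nagaraj, P. Netrapalli and X. Wu. Least squares regression with Markovian data: fundamental limits and algorithms. arXiv:2006.08916, 2020.

[15] I. Amir, T. Koren and R. Livni. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021.

[16] R. Livni. The sample complexity of gradient descent in stochastic convex optimization. arXiv:2404.04931, 2024.

[17] R. Bassily, V. Feldman, C. Guzmán and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*, 2020.

[18] D. A. Levin, Y. Peres and E. L. Wilmer. *Markov Chains and Mixing Times*. American Mathematical Society, 2009.

[19] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4):1679–1706, 1994.
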